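\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\Not}{\mathit{not}\,}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\sub}{\sqsubseteq^{*}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCF}{\mathcal{ALCF}}
\newcommand{\SHIF}{\mathcal{SHIF}}
\newcommand{\SHOI}{\mathcal{SHOI}}
\newcommand{\SHOIN}{\mathcal{SHOIN}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\NEXP}{\mathrm{NEXP}}

\title{Domain-Independent Monotonicity in Description Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

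\begin{document}
\maketitle

\begin{abstract}
The strong answer sets of a description logic program (dl-program) depend on which of its dl-atoms are monotonic, and so does the translation that eliminates nonmonotonic dl-atoms on the way to default logic. Monotonicity is relative to the constants of the program, and one unrelated fact can destroy it. We ask whether it can be settled once for all data. We consider dl-atoms whose inputs are concepts and roles, without datatypes or the unique name assumption. Monotonicity over all domains is $\NEXP$-complete for every description logic between $\ALC$ and $\SHOI$, where exponentially many constants suffice to expose a failure, and it is undecidable for $\ALCF$. We then turn to programs whose rules may contain variables but whose dl-atoms are ground. Each of them can be rewritten, independently of the data and with a one-to-one correspondence of strong answer sets, into a program with only monotonic dl-atoms. However, no computable function bounds the size of such a rewriting, even for two-rule programs over $\ALCF$ and rewritings that may use any $\SHOIN$ ontology. Within $\SHOI$, rewriting is effective and needs exponential size in the worst case. Exponential size suffices there if the constraint operator is applied only to concepts.
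\end{abstract}

\section{Introduction}

Description logic programs (dl-programs) couple a logic program $P$ with an ontology $O$ through queries called dl-atoms \citep{E04,E08}. A dl-atom passes the extensions of some predicates of $P$ to $O$ and asks whether a formula then follows. The operators $\oplus$ and $\odot$ turn true atoms into positive and negative assertions, respectively. The constraint operator $\ominus$ turns \emph{false} atoms into negative assertions, and can therefore make a dl-atom nonmonotonic.

\citet{W11} embedded dl-programs into default logic. They adopt the strongest version of the strong answer set semantics, in which a positive occurrence of a dl-atom is kept in the reduct exactly when the dl-atom is monotonic. Their first step, a translation $\pi$, replaces the nonmonotonic dl-atoms by monotonic ones under default negation. Both the semantics and the translation thus rest on a monotonicity test, which they proved $\EXP$-complete for $\SHIF$ and $\mathrm P^{\NEXP}$-complete for $\SHOIN$.

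This test refers to the constants of the program at hand. In applications, the ontology and the rules are written once and then run on many databases, each with its own constants. As Example~\ref{ex:flip} will show, a fact about a predicate that no rule uses can make a dl-atom nonmonotonic and thereby create an answer set. The test and the translation $\pi$ would then have to be repeated whenever the data grow. This raises the question studied here.
\begin{quote}
Can one decide whether a dl-atom is monotonic for all data, and can nonmonotonic dl-atoms be eliminated before the data are known?
\end{quote}

Both parts are governed by one number, the least number of additional constants with which a dl-atom is nonmonotonic. We call it the \emph{breaking point}. Throughout, ontologies have no datatypes, the unique name assumption is not made, and the inputs of dl-atoms are concepts or roles. Our results are the following.
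\begin{itemize}
\item For $\ALCF$, and hence for $\SHIF$ and $\SHOIN$, monotonicity over all domains is undecidable. Finite breaking points have no computable bound (Theorem~\ref{thm:lower}).
\item For all logics between $\ALC$ and $\SHOI$, the problem is $\NEXP$-complete, and finite breaking points are at most exponential (Theorem~\ref{thm:upper}). All three operators may be applied to arbitrary roles, including transitive ones.
\item Every program with ground dl-atoms has a data-independent rewriting without nonmonotonic dl-atoms that preserves strong answer sets one-to-one. Its size has no computable bound, already for programs over $\ALCF$, even if the ontology may be replaced by any $\SHOIN$ ontology. Within $\SHOI$, the worst-case size is at least exponential, and it is at most exponential if $\ominus$ is applied only to concepts (Theorem~\ref{thm:rewrite}).
\end{itemize}

The lower bounds in Theorem~\ref{thm:lower} adapt known arguments for query emptiness \citep{BBLW16}. The main work lies in the other two theorems. For the decision procedure, the usual universal database of types is not available, because a dl-atom can require its input to be acyclic. We spread the types over a grid instead. For the size of rewritings, we show that a one-to-one rewriting is forced to have symmetric answer sets, and that on symmetric inputs a $\SHOIN$ ontology can count constants only up to a computable bound.

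Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:break} introduces breaking points and states the lower bounds, whose reductions are in Appendix~\ref{app}. Section~\ref{sec:decide} gives the decision procedure and Section~\ref{sec:elim} treats rewritings. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and conclude.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description logics}

We use $\SHOIN$ with its standard semantics, without datatypes and without the unique name assumption. Roles are role names and their inverses. We take $\top$, $\neg$, $\sqcap$, $\exists R.D$, nominals $\{o\}$ and number restrictions ${\ge}nR$ as primitive. The logic $\SHOI$ has no number restrictions, and $\ALCF$ is $\ALC$ with axioms $\top\sqsubseteq{\le}1R$.

The relation $\sub$ is the reflexive and transitive closure of the role inclusions and their inverses. A role is \emph{transitive} if it or its inverse is declared transitive. As usual, a role $R$ in a number restriction has no transitive $T\sub R$. With nominals, every assertion, including $\neg R(a,b)$ and $a\not\approx b$, can be read as a concept assertion, and we do so when convenient. Satisfiability is decidable for $\SHOIN$ \citep{HS07} and in $\EXP$ for $\SHOI$ \citep{SV01,H04}.

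Given an ontology $O$ and finitely many further concepts and roles, their \emph{closure} $\cl$ is the least set such that:
\begin{itemize}
\item it contains $\top$, the concepts in question, and $\{o\}$ for each individual $o$ that occurs;
\item it is closed under subconcepts and single negation;
\item it contains $\exists R.D$ for every occurring role or inverse $R$, whenever $D$ is one of these nominals or some $\exists S.D$ is in $\cl$.
\end{itemize}
The closure has polynomial size.

We build models from labelled graphs. A \emph{graph for $O$} is a set of elements $d$, each labelled by the set $t(d)\subseteq\cl$ of concepts true at some element of some model of $O$, together with edges labelled by roles. An $S$-edge $(d,e)$ also counts as an $S^-$-edge $(e,d)$, and as an $R$-edge whenever $S\sub R$. The next lemma is a form of the standard tableau lemma \citep{HS07}.

\begin{lemma}\label{lem:graph}
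Suppose that a graph for $O$ satisfies the following conditions.
\begin{enumerate}
\item[(G1)] Let $(d,e)$ be an $R$-edge and $\exists R.D\in\cl$. If $D\in t(e)$, or if $R$ is transitive and $\exists R.D\in t(e)$, then $\exists R.D\in t(d)$.
\item[(G2)] If $\exists R.D\in t(d)$, then $D\in t(e)$ for some $R$-edge $(d,e)$.
\item[(G3)] Each nominal of $\cl$ is in the label of exactly one element.
\item[(G4)] A concept ${\ge}nR$ of $\cl$ is in $t(d)$ iff $R$-edges lead from $d$ to at least $n$ elements.
\end{enumerate}
Then $O$ has a model on these elements in which the concepts of $\cl$ true at $d$ are those in $t(d)$. In this model, $R$ holds of $(d,e)$ iff there is an $R$-edge $(d,e)$ or a nonempty path of $T$-edges from $d$ to $e$ for some transitive $T\sub R$.
\end{lemma}
\begin{proof}
Interpret roles as stated, and concept names and individuals by the labels. The role axioms hold by construction. The claim about concepts follows by induction. The only case that is not immediate is that of a $T$-path from $d$ to an element labelled $D$, where $T\sub R$ and $\exists R.D\in\cl$. Applying (G1) backwards along the path gives $\exists T.D\in t(d)$. Hence $\exists R.D\in t(d)$, since $t(d)$ comes from a model of $O$. For the same reason, the concept inclusions and assertions of $O$ hold.
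\end{proof}

\subsection{Description logic programs}

A ground \emph{dl-atom} has the form $A=\DL[\lambda;Q](\vec a)$. Here $\lambda$ is a list of expressions $S\ \mathit{op}\ p$ with $\mathit{op}\in\{\oplus,\odot,\ominus\}$, where $S$ is a concept and $p$ a unary predicate, or $S$ is a role and $p$ a binary predicate. This is the input syntax of \citet{E04}; later papers also allow equality and negated roles in place of $S$. The query $Q(\vec a)$ is a concept assertion, role assertion, equality or concept inclusion, or the negation of one. We say that $(O,A)$ is \emph{over} a description logic if $O$ and the concepts and roles of $A$ belong to it.

Let $N$ be the set of individuals in $O$ and $A$, which we assume to be nonempty. A \emph{domain} is a finite set $\C\supseteq N$ of individuals. Its members are called constants, and those outside $N$ are \emph{fresh}. An \emph{input} over $\C$ is a set $I$ of atoms formed from $\C$ and the predicates in $\lambda$. The ontology $O(I;\lambda)$ extends $O$ by the following assertions, where $\vec c$ ranges over tuples from $\C$:
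\[
\begin{array}{ll}
S(\vec c) & \text{if $S\oplus p$ is in $\lambda$ and $p(\vec c)\in I$},\\
\neg S(\vec c) & \text{if $S\odot p$ is in $\lambda$ and $p(\vec c)\in I$},\\
\neg S(\vec c) & \text{if $S\ominus p$ is in $\lambda$ and $p(\vec c)\notin I$}.
\end{array}
\]
The input $I$ \emph{satisfies} $A$ if $O(I;\lambda)\models Q(\vec a)$, and \emph{refutes} $A$ otherwise. The dl-atom is \emph{monotonic over $\C$} if every subset of a refuting input over $\C$ is refuting.

Let $O_A$ be $O$ together with the negated query. The negation of $D\sqsubseteq D'$ is expressed by $(\exists R_0.(D\sqcap\neg D'))(o)$, with a new role $R_0$ and $o\in N$. Then $I$ refutes $A$ iff $O_A(I;\lambda)$ is satisfiable.

In an interpretation, a tuple of elements is \emph{$p$-admissible} if it lies in $S$ for every $S\oplus p$ in $\lambda$ and outside $S$ for every $S\odot p$ in $\lambda$. It is \emph{$p$-forced} if it lies in $S$ for some $S\ominus p$ in $\lambda$. We apply these terms to atoms $p(\vec c)$ as well. Thus the added assertions hold iff all atoms of $I$ are admissible and all forced atoms are in $I$.

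A \emph{dl-program} $\K=(O,P)$ has a finite set $P$ of rules $h\leftarrow B_1,\dots,B_m,\Not B_{m+1},\dots,\Not B_n$, where $h$ is an atom and the $B_i$ are atoms or dl-atoms. Variables are instantiated over the domain of $\K$, which we take to consist of all individuals in $O$ and $P$. Following \citet{W11}, the \emph{reduct} of the ground program for a set $I$ of atoms is formed by evaluating in $I$ all negated body members and all dl-atoms that are nonmonotonic over this domain. Rules with a false evaluated member are dropped, and the evaluated members are removed from the other rules. The set $I$ is a \emph{strong answer set} if it is the least model of its reduct.

\section{Monotonicity over Growing Domains}\label{sec:break}

\begin{definition}
The \emph{breaking point} $b(O,A)$ is the least $n$ such that $A$ is nonmonotonic over a domain with $n$ fresh constants. If there is no such $n$, then $b(O,A)=\infty$ and $A$ is \emph{uniformly monotonic}.
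\end{definition}

\begin{example}\label{ex:flip}
Let $O=\{\neg S(o)\}$ and $A=\DL[S\oplus p,S\ominus q;S](o)$. An input over $\{o\}$ satisfies $A$ iff it contains $p(o)$. Over $\{o,c\}$, the input $\{p(c)\}$ satisfies $A$ and $\{p(c),q(c)\}$ refutes it. So $b(O,A)=1$.

The program with the single rule $p(o)\leftarrow A$ has only the strong answer set $\emptyset$. After the unrelated fact $e(c)$ is added, it has two, namely $\{e(c)\}$ and $\{e(c),p(o)\}$.
\end{example}

Let $h:\C'\to\C$ be a map between domains that fixes $N$ pointwise. The \emph{pullback} of an input $I$ over $\C$ is the input $h^{-1}(I)=\{p(\vec c)\mid p(h(\vec c))\in I\}$ over $\C'$.

\begin{lemma}\label{lem:pull}
If $I$ refutes $A$, then so does $h^{-1}(I)$. If $h$ is onto, the converse holds too.
\end{lemma}
\begin{proof}
In a model of $O_A(I;\lambda)$, let each $c\in\C'$ denote what $h(c)$ denoted. For the converse, $I$ is the pullback of $h^{-1}(I)$ along a right inverse of $h$ that fixes $N$.
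\end{proof}

\begin{proposition}\label{prop:threshold}
$A$ is monotonic over $\C$ iff $\C$ has fewer than $b(O,A)$ fresh constants. If $A$ has $k$ input predicates and all are unary, then $b(O,A)\le 3^k$ or $b(O,A)=\infty$.
\end{proposition}
\begin{proof}
A larger domain maps onto a smaller one, and by Lemma~\ref{lem:pull} a counterexample $I\subseteq I'$ to monotonicity pulls back to a counterexample. In the unary case, identify two fresh constants if they satisfy the same predicates in $I$ and the same predicates in $I'$. At most $3^k$ fresh constants remain, and $I$ and $I'$ are pullbacks along the quotient map.
\end{proof}

With binary inputs the situation is different. A single occurrence of $\ominus$ turns the question whether a query can ever be answered consistently into a question about monotonicity.

\begin{lemma}\label{lem:switch}
Let $\lambda_0$ be free of $\ominus$, let the concept name $S$ and the predicate $s$ be new, and let
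\[A=\DL[\lambda_0,S\ominus s;\,D\sqcap\neg S](o).\]
Then $A$ is nonmonotonic over $\C$ iff, for some input $J$ over $\C$, the ontology $O(J;\lambda_0)$ is satisfiable and entails $D(o)$.
\end{lemma}
\begin{proof}
Such a $J$, taken without $s$-atoms, satisfies $A$, whereas $J\cup\{s(c)\mid c\in\C\}$ refutes it. Conversely, let $J\subseteq J'$, where $J$ satisfies $A$ and $J'$ refutes it. Then $O(J;\lambda_0)$ is contained in a satisfiable ontology. Each of its models satisfies the assertions for $S\ominus s$ once $S$ is made empty, and so satisfies $D(o)$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold even for dl-atoms of the form in Lemma~\ref{lem:switch}.
\begin{enumerate}
\item[(i)] Uniform monotonicity is undecidable over $\ALCF$, and no computable function of the size of $(O,A)$ bounds the finite breaking points.
\item[(ii)] Uniform monotonicity is $\NEXP$-hard over $\ALC$.
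\item[(iii)] For each $k\ge1$ there is $(O,A)$ over $\ALC$, of size $O(k^2)$, with $b(O,A)=2^k-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Deciding Uniform Monotonicity without Number Restrictions}\label{sec:decide}

In this section $(O,A)$ is over $\SHOI$, and ``model'' means a model of $O_A$. We construct exponentially many pairs of inputs, each of exponential size, that contain a counterexample to monotonicity if there is any. The following example shows two obstacles.

\begin{example}
Let $T$ be transitive. The assertions generated by $T\oplus p,\ T^-\odot p$ are satisfiable only if $p$ is acyclic. So merging constants of the same type can destroy consistency.

Next, let $\lambda$ contain $T\ominus q$. Then $q(x,y)$ must be present for \emph{all} constants $x$ in $\exists T.\{o\}$ and $y$ in $\exists T^-.\{o\}$. So the union of two consistent inputs may need many further atoms, and these may close new cycles.
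\end{example}

\subsection{Colourings and clashes}

We first separate satisfiability of $O_A(I;\lambda)$ into a local condition and a condition on walks. Let $\cl$ be the closure for $O_A$ and $\lambda$. A \emph{feature} is a concept of $\cl$ or one of $\Self_R$ and $\neg\Self_R$, where an element $d$ has $\Self_R$ if $(d,d)$ is in $R$. The \emph{type} of an element is the set of its features. The \emph{frame} of a model maps each $o\in N$ to its type. A \emph{colouring} of $\C$ is a map $t$ from $\C$ to types such that $t|_N$ is a frame and each $t(x)$ occurs in some model with that frame.

Let $p$ be binary and let $B,B'$ be features. Consider the pairs $(d,e)$, in all models, such that $d$ has $B$ and $e$ has $B'$; the case $d=e$ is included. We call $(B,B')$ a \emph{$p$-bar} if none of these pairs is $p$-admissible, and a \emph{$p$-link} if all of them are $p$-forced. Frames, the types occurring with a frame, bars and links can all be computed in exponential time by satisfiability tests, since a feature of a new individual is expressible by a $\SHOI$ assertion.

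\begin{definition}
Let $t$ be a colouring.
\begin{itemize}
\item An atom $p(x)$ or $p(x,x)$ is \emph{allowed} if it is admissible when $x$ denotes an element of type $t(x)$, and \emph{demanded} if it is then forced. This depends only on $t(x)$.
\item For $x\ne y$, the atom $p(x,y)$ is \emph{allowed} if $t(x)\times t(y)$ contains no $p$-bar, and \emph{demanded} if it contains a $p$-link.
\end{itemize}
The colouring is \emph{valid} for $I$ if all atoms of $I$ are allowed and all demanded atoms are in $I$.
\end{definition}

The \emph{letters} are $p$ and $p^-$ for the binary input predicates $p$, with $p^-(x,y)$ standing for $p(y,x)$. A \emph{walk} in $I$ with word $a_1\cdots a_r$ is a sequence $x_0,\dots,x_r$ of \emph{fresh} constants such that $a_j(x_{j-1},x_j)\in I$ for all $j$. Repetitions and loops are permitted.

Write $p\Rightarrow R$ if $S\sub R$ for some $S\oplus p$ in $\lambda$, and $p^-\Rightarrow R$ if $p\Rightarrow R^-$. The language $L_R$ consists of the letters $a\Rightarrow R$ and, for each transitive $T\sub R$, the nonempty words whose letters all satisfy $a\Rightarrow T$. Consider a walk from $x$ to $y$ with word in $L_R$.
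\begin{itemize}
\item It is a \emph{$\odot$-clash} if $q(x,y)\in I$ for some $R\odot q$ in $\lambda$.
\item It is a \emph{$\ominus$-clash} if $q(x,y)\notin I$ for some $R\ominus q$ in $\lambda$.
\end{itemize}

\begin{lemma}\label{lem:colour}
An input $I$ refutes $A$ iff it has no clash and has a valid colouring. The types of the constants in any model of $O_A(I;\lambda)$ form a valid colouring.
\end{lemma}
\begin{proof}
The second statement and the ``only if'' part follow from the definitions. Conversely, let $I$ have no clash, and let $t$ be valid with frame $g$. Call $x$ \emph{anchored at $o$} if $\{o\}\in t(x)$. In that case $t(x)=g(o)$.

Take a model with frame $g$. For each unanchored $x$, take a further model $M_x$ with frame $g$ and an element $d_x$ of type $t(x)$. Form the disjoint union of these models and identify the elements that are named by the same individual of $N$. Let an unanchored $x$ denote $d_x$, and let a constant anchored at $o$ denote the same element as $o$. The edges are the role pairs of the models, together with a \emph{new} $S$-edge $(d_x,d_y)$ whenever $S\oplus p$ is in $\lambda$, $p(x,y)\in I$, and $x\neq y$ are unanchored.

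A violation of (G1) by a new edge would exhibit a $p$-bar in $t(x)\times t(y)$. The other conditions of Lemma~\ref{lem:graph} are inherited from the models, so we obtain a model of $O_A$.

The concept assertions of $O_A(I;\lambda)$ hold by validity. So does each positive role assertion $S(x,y)$ generated by some $p(x,y)\in I$. Indeed, if $x=y$, then $\Self_S\in t(x)$. If $x\ne y$ and $y$ is anchored at $o$, then $\exists S.\{o\}\in t(x)$, because $(\neg\exists S.\{o\},\{o\})$ is a $p$-bar. The case of an anchored $x$ is symmetric, and otherwise there is a new edge.

Now suppose that $R(x,y)$ holds in the constructed model. We claim that one of the following is true:
\begin{enumerate}
\item[(a)] $x=y$ and $\Self_R\in t(x)$;
\item[(b)] there is $(B,B')\in t(x)\times t(y)$ such that, in every model, $R$ relates each element with $B$ to each element with $B'$;
\item[(c)] $I$ has a walk from $x$ to $y$ with word in $L_R$.
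\end{enumerate}
If $x$ or $y$ is anchored at $o$, then (b) holds with $(\{o\},\exists R^-.\{o\})$ or $(\exists R.\{o\},\{o\})$. Otherwise, consider the edge or $T$-path given by Lemma~\ref{lem:graph}. If it visits the element named $o\in N$, then (b) holds with $(\exists T.\{o\},\exists T^-.\{o\})$. If it visits no named element, it consists of new edges and of excursions from some $d_u$ back to $d_u$ within $M_u$. Without a new edge we get (a). With one, deleting the excursions gives (c). This proves the claim.

Note that (b) implies (a) when $x=y$. Suppose that $\neg R(x,y)$ is generated by $R\odot q$ or $R\ominus q$. Then (a) or (b) makes $q(x,y)$ not allowed in the first case and demanded in the second, contrary to validity. Case (c) gives a clash. Hence all negative role assertions hold as well.
\end{proof}

Let $W_\ominus$ be the union of the languages $L_R\setminus\{q\}$ over all $R\ominus q$ in $\lambda$. The word of any $\ominus$-clash lies in $W_\ominus$. Let $W_\odot$ consist of the cyclic shifts of the words $wq^-$, where $R\odot q$ is in $\lambda$ and $w\in L_R$. An input has a $\odot$-clash iff it has a closed walk with word in $W_\odot$.

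\begin{lemma}\label{lem:three}
If $b(O,A)>3$, then no refuting input has a walk with word in $W_\ominus$.
\end{lemma}
\begin{proof}
Suppose that a refuting input has a walk with word in $L_R\setminus\{q\}$, where $R\ominus q$ is in $\lambda$. Passing to a prefix, we may assume that its length $r$ is $1$ or $2$. Pull the input back to a domain with three fresh constants, so that the walk lifts to distinct constants $c_0,\dots,c_r$. Then delete all atoms except those of the lifted walk. By Lemma~\ref{lem:pull} and Proposition~\ref{prop:threshold}, the result refutes $A$. But it does not contain $q(c_0,c_r)$, so it has a $\ominus$-clash.
\end{proof}

\subsection{Test inputs}

Both $W_\ominus$ and $W_\odot$ have nondeterministic automata of polynomial size. Fix the disjoint union of two such automata and one extra state without transitions.

A \emph{pattern} is a tuple $(B,s,s',B')$ of two features and two states. A coloured input \emph{realizes} it if some walk, possibly of length $0$, goes from a constant with feature $B$ to a constant with feature $B'$, and its word can take the automaton from $s$ to $s'$. With the extra state, a pattern says that one fresh constant has two given features. For a set $\rho$ of triples $(B,s,s')$ and a letter $a$, let
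\[\rho\cdot a=\{(B,s,s'')\mid (B,s,s')\in\rho \text{ and there is an $a$-transition from $s'$ to $s''$}\}.\]

A \emph{parameter} is a tuple $\kappa=(g,J,J',\gamma)$, where $g$ is a frame, $J\subseteq J'$ are inputs over $N$, and $\gamma$ is a set of patterns. A \emph{node} for $\kappa$ is a tuple $v=(t_v,\ell_v,\ell'_v,\rho_v)$. Here $t_v$ is a type, $\ell_v\subseteq\ell'_v$ are sets of input atoms over $N\cup\{*\}$ that mention the placeholder $*$, and $\rho_v$ is a set of triples. We require:
\begin{enumerate}
\item[(N1)] $g$ extended by $*\mapsto t_v$ is a valid colouring for $J'\cup\ell'_v$;
\item[(N2)] $(B,s,s)\in\rho_v$ for all $B\in t_v$ and all $s$, and $\rho_v\cdot a\subseteq\rho_v$ whenever $a(*,*)\in\ell'_v$;
\item[(N3)] $(B,s,s',B')\in\gamma$ whenever $(B,s,s')\in\rho_v$ and $B'\in t_v$.
\end{enumerate}
Let $V$ be the set of nodes, and let $p_1,\dots,p_k$ be the binary input predicates. Write $v\to_i v'$ if $t_v\times t_{v'}$ contains no $p_i$-bar, $\rho_v\cdot p_i\subseteq\rho_{v'}$, and $\rho_{v'}\cdot p_i^-\subseteq\rho_v$.

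Let $\theta$ be the number of types and put $m=(k+1)|V|\theta+1$. The \emph{grid} is the set of vectors $z=(z_0,\dots,z_k)$ with entries in $\{1,\dots,m\}$. Write $z<_i z'$ if $z$ and $z'$ differ only in coordinate $i$ and $z_i<z'_i$.

\begin{definition}
The \emph{test inputs} for $\kappa$ have as fresh constants the pairs $(v,z)$ of a node and a grid point. Their \emph{natural colouring} extends $g$ by $(v,z)\mapsto t_v$. Let
\[E=\{p_i((v,z),(v',z'))\mid 1\le i\le k,\ v\to_i v',\ z<_i z'\}.\]
\begin{itemize}
\item $G_\kappa$ consists of $J$, $E$ and, for each $(v,z)$, the atoms of $\ell_v$ with $(v,z)$ in place of $*$.
\item $G^\circ_\kappa$ is defined likewise from $J'$, $E$ and the sets $\ell'_v$.
\item $G'_\kappa$ extends $G^\circ_\kappa$ by all atoms demanded by the natural colouring. The added atoms are called \emph{dense}.
\end{itemize}
\end{definition}

Thus $G_\kappa\subseteq G^\circ_\kappa\subseteq G'_\kappa$. There are exponentially many parameters, and these inputs can be computed in exponential time. Coordinate $0$ belongs to no predicate; it supplies pairs of constants with no atom between them.

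\begin{lemma}\label{lem:test}
If $3<b(O,A)<\infty$, then there is a parameter $\kappa$ such that
\begin{enumerate}
\item[(i)] $G'_\kappa$ has no clash and its natural colouring is valid, and
\item[(ii)] $G_\kappa$ has no valid colouring.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I\subseteq I'$ be inputs over $\C$ such that $I$ satisfies $A$ and $I'$ refutes it. Let $M$ be a model of $O_A(I';\lambda)$ and $t$ its colouring. Define $\kappa$ as follows: $g=t|_N$; $J$ and $J'$ are the restrictions of $I$ and $I'$ to $N$; and $\gamma$ is the set of patterns realized by $(I',t)$.

Each fresh $x\in\C$ determines a node $v(x)$. Its type is $t(x)$. Its sets $\ell$ and $\ell'$ record the atoms of $I$ and $I'$ whose only fresh constant is $x$. Its set $\rho$ contains $(B,s,s')$ iff some walk in $I'$ from a constant with feature $B$ to $x$ can take the automaton from $s$ to $s'$. If $x\ne y$ are fresh and $p_i(x,y)\in I'$, then $v(x)\to_i v(y)$.

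(i) We use two observations.
\begin{enumerate}
\item[($\alpha$)] Every pattern realized by $G^\circ_\kappa$ is realized by $I'$. Indeed, (N2) and the definition of $\to_i$ propagate the corresponding triple along the walk, and (N3) applies at its end.
\item[($\beta$)] Let $(B,B')$ be a $q$-link, and let $x,y\in\C$ be fresh with $B\in t(x)$ and $B'\in t(y)$. Then $q(x,y)$ is forced in $M$, so it belongs to $I'$ and is admissible in $M$. This holds also when $x=y$.
\end{enumerate}

\emph{Validity.} All atoms of $G^\circ_\kappa$ are allowed, by (N1) and the definition of $\to_i$. By (N1), a dense atom $q(u,u')$ has two distinct fresh arguments, so it is demanded through a $q$-link $(B,B')$. Suppose that the types of $u$ and $u'$ also contain a $q$-bar $(D,D')$. By ($\alpha$), some fresh $x\in\C$ has $B$ and $D$, and some fresh $y\in\C$ has $B'$ and $D'$. By ($\beta$), $q(x,y)$ is admissible in $M$, which the bar excludes. So the natural colouring is valid.

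\emph{No $\ominus$-clash.} Suppose that $G'_\kappa$ has a walk with word in $W_\ominus$, and fix an accepting run. Remove the steps that use dense atoms. This cuts the walk into walks in $G^\circ_\kappa$, possibly of length $0$. Each piece realizes a pattern whose states are given by the run and whose features come from the links of the adjacent dense atoms, with $\top$ at the two outer ends. By ($\alpha$), replace each piece by a walk in $I'$ that realizes the same pattern. By ($\beta$), consecutive replacements are joined in $I'$ by the same letters as before. We obtain a walk in $I'$ with word in $W_\ominus$, contrary to Lemma~\ref{lem:three}.

\emph{No $\odot$-clash.} Consider a closed walk in $G'_\kappa$ with word in $W_\odot$. If it uses a dense atom, shift it so that it ends with one. The same replacement, carried out cyclically, gives a closed walk in $I'$ with word in $W_\odot$, which is impossible.

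It remains to exclude a $\odot$-clash inside $G^\circ_\kappa$. So let a walk with word $w\in L_R$ lead from $u$ to $u'$, where $R\odot q$ is in $\lambda$ and $q(u,u')\in G^\circ_\kappa$.
\begin{itemize}
\item Suppose $u\ne u'$. Then $q(u,u')\in E$, say $q=p_i$, and coordinate $i$ is larger at $u'$ than at $u$. Only the letter $q$ increases this coordinate, so $q$ occurs in $w$ and $q\Rightarrow R$. Hence no pair is $q$-admissible, and $(\top,\top)$ is a $q$-bar. This contradicts $q(u,u')\in E$.
\item Suppose $u=u'$. As $q(u,u)$ is allowed, $u$ has the feature $\neg\Self_R$. The first letter $a$ of $w$ satisfies $a\Rightarrow R$. So the first step is not a loop, since an allowed loop would give $u$ the feature $\Self_R$. It therefore uses an atom of $E$, say with predicate $p_i$, and changes coordinate $i$. Since the walk returns to $u$, both $p_i$ and $p_i^-$ occur in $w$. Hence $p_i\Rightarrow T$ and $p_i^-\Rightarrow T$ for one transitive $T\sub R$. Both ends of any $p_i$-admissible pair then have $\Self_R$. So $(\neg\Self_R,\top)$ and $(\top,\neg\Self_R)$ are $p_i$-bars, and the first step cannot be in $E$.
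\end{itemize}

(ii) Suppose that $c$ is a valid colouring for $G_\kappa$. Call a grid point $z$ \emph{good} if for every node $v$ and every $i\in\{0,\dots,k\}$ there is $z'$ with $z<_i z'$ and $c(v,z')=c(v,z)$. For fixed $v$ and $i$, a line in direction $i$ has at most $\theta$ points that are the last occurrence of their colour. So at most $(k+1)|V|\theta m^k<m^{k+1}$ points are not good. Fix a good point $z$.

Colour $\C$ by $t^*(o)=c(o)$ for $o\in N$ and $t^*(x)=c(v(x),z)$ for fresh $x$. We show that $t^*$ is valid for $I$. For atoms with at most one fresh constant this is inherited from $c$, because $G_\kappa$ copies $J$ and the sets $\ell_v$.

Let $x\ne y$ be fresh. Choose $z'$ with $z<_0z'$ and $c(v(y),z')=t^*(y)$. No atom of $G_\kappa$ joins the distinct constants $(v(x),z)$ and $(v(y),z')$. So $t^*(x)\times t^*(y)$ contains no link, and no atom on $(x,y)$ is demanded. If $p_i(x,y)\in I$, choose instead $z'$ with $z<_iz'$ and $c(v(y),z')=t^*(y)$. Since $v(x)\to_i v(y)$, the atom $p_i((v(x),z),(v(y),z'))$ is in $G_\kappa$ and is allowed by $c$. Hence $p_i(x,y)$ is allowed by $t^*$.

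Finally, $I$ has no clash. A $\odot$-clash of $I$ would be one of $I'$, and a $\ominus$-clash would give a walk in $I'$ with word in $W_\ominus$. By Lemma~\ref{lem:colour}, $I$ refutes $A$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
For dl-atoms whose inputs are concepts and roles, uniform monotonicity is $\NEXP$-complete over every description logic between $\ALC$ and $\SHOI$. Over $\SHOI$, a finite breaking point is at most $2^{\mathrm{poly}(s)}$, where $s$ is the size of $(O,A)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:colour} and~\ref{lem:test}, $A$ is uniformly monotonic iff
\begin{enumerate}
\item[(1)] $b(O,A)>3$, and
\item[(2)] $G_\kappa$ refutes $A$ for every $\kappa$ that satisfies condition (i) of Lemma~\ref{lem:test}.
\end{enumerate}
Condition (1) takes exponentially many satisfiability tests of polynomial size. For (2), compute the relevant parameters, check that each $G_\kappa$ has no clash, and guess a valid colouring for each. This takes nondeterministic exponential time. Hardness is Theorem~\ref{thm:lower}(ii).

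If $3<b(O,A)<\infty$, then some pair $G_\kappa\subseteq G'_\kappa$ is a counterexample to monotonicity. It has $|V|m^{k+1}\le 2^{\mathrm{poly}(s)}$ fresh constants.
\end{proof}

\section{Eliminating Nonmonotonic DL-Atoms Independently of the Data}\label{sec:elim}

Let $\K=(O,P)$ be a dl-program whose rules may contain variables. A \emph{database} is a finite set $F$ of facts over the predicates of $P$, with arbitrary constants. We write $\K+F$ for $(O,P\cup F)$.

\begin{definition}
A \emph{monotonic rewriting} of $\K$ is a dl-program $\K'$ such that, for every database $F$ for $\K$,
\begin{enumerate}
\item[(i)] all ground dl-atoms of $\K'+F$ are monotonic over its domain, and
\item[(ii)] restriction to the predicates of $P$ is a bijection from the strong answer sets of $\K'+F$ to those of $\K+F$.
\end{enumerate}
\end{definition}

These are the properties that $\pi$ provides for a single database \citep{W11}. We do not restrict how $\K'$ is obtained. It may have a different ontology and new predicates of any arity, and its dl-atoms may have variables as query arguments. They may also take equality, inequality and negated roles as inputs. Size means the number of symbols, with numbers written in digits.

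\subsection{Constructing rewritings}

A program can count its constants up to a known breaking point and then switch to the translation $\pi$. If the dl-atoms of $\K$ are ground, let $b(\K)$ be their largest finite breaking point, or $0$ if there is none.

\begin{proposition}\label{prop:exist}
Let $\K$ be a dl-program of size $s$ over $\SHOIN$ whose dl-atoms are ground. From $\K$ and the breaking points of its dl-atoms one can compute a monotonic rewriting with the same ontology, of size $2^{\mathrm{poly}(s+b(\K))}$. If $\ominus$ is applied only to concepts, the size is $\mathrm{poly}(s+b(\K))$.
\end{proposition}
\begin{proof}
Keep the uniformly monotonic dl-atoms. Let $A$ be any other dl-atom, and put $\beta=|N|+b(O,A)$. By Proposition~\ref{prop:threshold}, $A$ is nonmonotonic exactly over the domains with at least $\beta$ constants.

As in the translation $\pi$, let $A^\pi$ result from $A$ by replacing each $S\ominus p$ by $S\odot\pi_p$. In the rules of $P$, replace $\Not A$ by $\Not A^\pi$, and replace positive occurrences of $A$ by a new atom $h_A$. Add the following rules, with new predicates, for $1\le j\le\beta$ and for all $p$ under $\ominus$ in $A$:
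\[
\begin{array}{lll}
\mathit{eq}(X,X)\leftarrow, &\quad \mathit{all}(X)\leftarrow, &\quad \mathit{size}_j\leftarrow\{\Not \mathit{eq}(X_i,X_{i'})\mid 1\le i<i'\le j\},\\[2pt]
\pi_p(\vec X)\leftarrow\Not p(\vec X), &\quad \pi_A\leftarrow\Not A^\pi, &\quad h_A\leftarrow \mathit{size}_\beta,\Not\pi_A .
\end{array}
\]
The atom $\mathit{size}_j$ says that there are at least $j$ constants.

We also need rules for small domains. For each $n<b(O,A)$, and each input $J$ over $N\cup\{X_1,\dots,X_n\}$ that satisfies $A$ when the $X_i$ are read as fresh constants, add
\begin{equation}\label{eq:small}
h_A\leftarrow \Not\mathit{size}_{|N|+n+1},\ \mathit{Diff},\ J .
\end{equation}
Here $\mathit{Diff}$ uses $\Not\mathit{eq}$ to say that the $X_i$ differ from each other and from the members of $N$. Over a domain with fewer than $\beta$ constants, $A$ is monotonic, so these rules derive $h_A$ from exactly the inputs that satisfy $A$.

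If $\ominus$ is applied only to concepts, use instead of~(\ref{eq:small}) the single rule $h_A\leftarrow\Not\mathit{size}_\beta,A^-$. To obtain $A^-$ from $A$, replace each $S\ominus p$ by $(\neg S\sqcup D_p)\oplus\mathit{all}$. Here $D_p$ is the conjunction of all $S'$ with $S'\oplus p$ in $\lambda$ and all $\neg S'$ with $S'\odot p$ in $\lambda$. Given the facts for $\mathit{all}$, an input refutes $A^-$ iff there is a model of $O_A$ in which its atoms and all forced atoms are admissible. This holds iff some superset of the input refutes $A$. Hence $A^-$ and $A$ agree over every domain over which $A$ is monotonic.

All dl-atoms of the resulting program are uniformly monotonic or free of $\ominus$. Consider a strong answer set with restriction $I$. The atoms for $\mathit{eq}$, $\mathit{all}$, $\mathit{size}_j$, $\pi_p$ and $\pi_A$ are determined by $I$ and the domain, since their rules have no positive body and are stratified over $I$. For any $I$ extended by these values, $A^\pi$ is true iff $I$ satisfies $A$.

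Now form the reduct for such an extension. Over a domain with at least $\beta$ constants, $h_A$ is derivable iff $I$ satisfies $A$. Over a smaller domain, $h_A$ is derivable iff the atoms derived so far satisfy $A$. In both cases this is how the reduct of $\K+F$ treats $A$. So the least models of the two reducts agree on the predicates of $P$. The atoms $h_A$ never occur under negation, so their values are then determined too. This gives the bijection. The size bounds follow by counting the rules.
\end{proof}

\subsection{Symmetric inputs}

For the lower bounds we need to know how far an ontology can count constants that are treated alike. A \emph{schema} is an expression of one of the forms
\[D(x),\quad R(x,x),\quad \neg R(x,x),\quad R(x,y),\quad \neg R(x,y),\quad x\approx y,\quad x\not\approx y .\]
For a finite set $\Psi$ of schemas, let $\Psi_n$ be the set of their instances in which the variables are replaced by \emph{distinct} members of a list $c_1,\dots,c_n$ of new individuals. If $O\cup\Psi_n$ is satisfiable, then it is so for every smaller $n$.

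\begin{lemma}\label{lem:sym}
Given $O$ and $\Psi$ over $\SHOIN$, one can compute $n_0$ such that, if $O\cup\Psi_{n_0}$ is satisfiable, then $O\cup\Psi_n$ is satisfiable for all $n$. Over $\SHOI$, one can take $n_0$ polynomial in the size of $O$ and $\Psi$.
\end{lemma}
\begin{proof}
If $O\cup\Psi_2$ is unsatisfiable, take $n_0=2$. If it has a model in which $c_1$ and $c_2$ denote the same element, then all $c_i$ can denote that element, and again $n_0=2$. Assume that neither is the case. Then $x\approx y$ is not in $\Psi$, and the $c_i$ denote distinct elements in every model of $O\cup\Psi_n$.

Let $\cl$ be the closure for $O$ and $\Psi$. A role is \emph{counted} if it occurs in a number restriction of $\cl$. Let $\nu$ be the largest number in such a restriction, or $1$ if this is larger or there is none. A role $R$ is \emph{positive} if $S\sub R$ or $S^-\sub R$ for some $S(x,y)\in\Psi$. In a model of $O\cup\Psi_n$, a positive role relates any two distinct $c_i$ in both directions. In particular, $R$ is not positive if $\neg R(x,y)\in\Psi$.

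A \emph{seed} consists of a model $M$ of $O$, a set $U$ of elements that contains those named in $O$ and $\Psi$, and an element $d\notin U$, such that:
\begin{enumerate}
\item[(S1)] $d$ satisfies the schemas with one variable.
\item[(S2)] For every positive $R$: if $\exists R.D\in\cl$ and $d$ is in $D$, then $d$ is in $\exists R.D$; if $R$ is transitive, then $(d,d)$ is in $R$; and if $R$ is counted, then $d$ has at least $\nu$ $R$-successors.
\item[(S3)] If $R$ is counted and $u\in U$ has fewer than $\nu$ $R$-successors, then they all lie in $U$.
\item[(S4)] If $\neg R(x,y)\in\Psi$ and $T\sub R$ is transitive, then no $u\in U$ has both $(d,u)$ and $(u,d)$ in $T$.
\end{enumerate}
The existence of a seed is decidable, since it is a $\SHOIN$ satisfiability problem with a new concept name $U$ and a new individual $d$. For instance, (S3) is $U\sqcap\neg({\ge}\nu R)\sqsubseteq\forall R.U$, and (S4) is $U\sqcap\exists T.\{d\}\sqcap\exists T^-.\{d\}\sqsubseteq\bot$.

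\emph{A seed gives a model of every $O\cup\Psi_n$.} Take $n$ copies of $M$, identified along $U$, and let $c_i$ denote the $i$th copy $d_i$ of $d$. Add a new $R$-edge $(d_i,d_j)$ for all $i\ne j$ and all positive $R$. Condition (G1) holds by (S2), and (G2) and (G3) are clear. By (S2) and (S3), an element gains successors for a counted role only if it already had at least $\nu$. So (G4) holds, and Lemma~\ref{lem:graph} gives a model of $O$. It clearly satisfies all instances of $\Psi$ other than the negated role assertions.

Project the graph onto $M$. Old edges go to role pairs of $M$, and by (S2) so do new $T$-edges for transitive $T$. Hence $R(d_i,d_i)$ implies that $(d,d)$ is in $R$ in $M$, and (S1) takes care of the schemas $\neg R(x,x)$. Next let $\neg R(x,y)\in\Psi$, and suppose that $R(d_i,d_j)$ holds with $i\ne j$. As $R$ is not positive, the witnessing edge or path uses no new edge. It must therefore be a $T$-path through $U$, and its projection contradicts (S4).

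\emph{A large model gives a seed.} Let $M$ be a model of $O$, and let $X$ be a set of more than $\nu$ elements that satisfy the schemas under all assignments of distinct elements to the variables. Let $U$ be the least set that contains the named elements and satisfies (S3). Discard from $X$:
\begin{itemize}
\item the members of $U$;
\item each element that is the only member of $X$ in some concept of $\cl$;
\item each element that violates (S4) for some $u\in U$ and $T$.
\end{itemize}
In the last item, each pair $u,T$ accounts for at most one element, since two such elements would be $R$-related.

Any remaining $d$ gives a seed. Only the first clause of (S2) needs an argument. If $d$ is in $D$ and in $\neg\exists R.D$, then another $d'\in X$ is in $\neg\exists R.D$. But $(d',d)$ is in the positive role $R$, a contradiction.

Over $\SHOI$, the set $U$ consists of the named elements, so only polynomially many elements are discarded. This gives the polynomial $n_0$.

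Over $\SHOIN$, suppose that every $O\cup\Psi_n$ is satisfiable. By compactness there is a model as above with $X$ uncountable. The set $U$ is countable, so only countably many elements are discarded, and a seed exists. Thus a seed exists iff every $O\cup\Psi_n$ is satisfiable. If there is one, take $n_0=2$. Otherwise search for an $n_0$ such that $O\cup\Psi_{n_0}$ is unsatisfiable.
\end{proof}

Let $e$ be a unary predicate and $F_n=\{e(c_1),\dots,e(c_n)\}$, where the $c_i$ do not occur in the programs considered. A set of atoms is \emph{symmetric} if it is invariant under all permutations of $c_1,\dots,c_n$.

\begin{lemma}\label{lem:stable}
Given a dl-program $\K'$ over $\SHOIN$, one can compute a number $n(\K')$ with the following property. If all dl-atoms of $\K'+F_n$ are monotonic for every $n$, then the number of symmetric strong answer sets of $\K'+F_n$ is the same for all $n\ge n(\K')$. Over $\SHOI$, $n(\K')$ is polynomial in the size of $\K'$.
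\end{lemma}
\begin{proof}
The \emph{shape} of a ground atom, dl-atom or rule is its orbit under permutations of the $c_i$. Once $n$ exceeds the size of $\K'$, the possible shapes do not depend on $n$. Each symmetric set of atoms is then the set $I_n(\Omega)$ of all atoms with a shape in some set $\Omega$.

Fix $\Omega$ and the shape of a ground dl-atom. Its query mentions $j\le2$ of the $c_i$, which we regard as part of the ontology. The ontology, the negated query and the assertions generated from $I_n(\Omega)$ together have the form $O^*\cup\Psi_{n-j}$. Here an assertion that relates one of the remaining $c_i$ to a fixed individual is written as a concept assertion with a nominal. Both $O^*$ and $\Psi$ are independent of $n$ and have polynomial size, because input predicates have arity at most two.

By Lemma~\ref{lem:sym}, the truth value of this dl-atom in $I_n(\Omega)$ is constant from a computable value of $n$ onwards, and from a polynomial one over $\SHOI$. Let $n(\K')$ exceed the size of $\K'$ and all of these finitely many values.

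For $n\ge n(\K')$, the reduct for $I_n(\Omega)$ is obtained by evaluating only the negated body members. So it consists of the same rule shapes for all such $n$. By induction, each stage in the construction of its least model is symmetric and has a set of shapes independent of $n$. Hence whether $I_n(\Omega)$ is a strong answer set does not depend on $n$.
\end{proof}

\subsection{The size of rewritings}

We now build a program whose number of strong answer sets reveals a breaking point. Let $A=\DL[\lambda;Q](\vec a)$, let $o\in N$, and let $r$ and $e$ be new unary predicates. Let $\K_A$ have the ontology $O$ and the rules
\[r(o)\leftarrow\DL[\lambda,\bot\oplus r;Q](\vec a),\qquad e(X)\leftarrow e(X).\]
The second rule only serves to make $e$ a predicate of the program.

\begin{lemma}\label{lem:probe}
If $1\le b(O,A)<\infty$, then $b(O,A)\le n(\K')$ for every monotonic rewriting $\K'$ of $\K_A$ over $\SHOIN$.
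\end{lemma}
\begin{proof}
Put $b=b(O,A)$, and let $\hat A$ be the dl-atom of $\K_A$. An input refutes $\hat A$ iff it has no $r$-atom and refutes $A$. So $\hat A$ also has breaking point $b$.

The empty input refutes $A$ over every domain. Indeed, some input refutes $A$, because $b<\infty$. Its pullback to $N$ refutes $A$, and since $b\ge1$, so does the empty input over $N$. Now pull this back to the given domain.

For $n<b$, the program $\K_A+F_n$ is its own reduct, and its only strong answer set is $F_n$. For $n\ge b$, the dl-atom is evaluated when the reduct is formed, and the strong answer sets are $F_n$ and $F_n\cup\{r(o)\}$. All of these sets are symmetric.

A permutation of the $c_i$ therefore maps each strong answer set of $\K'+F_n$ to a strong answer set with the same restriction. Since restriction is injective, every strong answer set of $\K'+F_n$ is symmetric. So $\K'+F_n$ has exactly one symmetric strong answer set for $n<b$, and exactly two for $n\ge b$. By Lemma~\ref{lem:stable}, $b\le n(\K')$.
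\end{proof}

\begin{theorem}\label{thm:rewrite}
Consider dl-programs whose dl-atoms are ground and have concepts and roles as inputs.
\begin{enumerate}
\item[(i)] Every such program over $\SHOIN$ has a monotonic rewriting with the same ontology.
\item[(ii)] No computable function of the size of $\K$ bounds the size of a smallest monotonic rewriting of $\K$ over $\SHOIN$. This holds already for programs over $\ALCF$ with two rules, one dl-atom and one occurrence of $\ominus$. In particular, no algorithm computes such rewritings.
\item[(iii)] For programs over $\SHOI$, a monotonic rewriting over $\SHOI$ can be computed. Its size is at most doubly exponential, and at most exponential if $\ominus$ is applied only to concepts.
\item[(iv)] There are programs over $\ALC$ of size $O(k^2)$, with $\ominus$ applied only to a concept, all of whose monotonic rewritings over $\SHOI$ have size $2^{\Omega(k)}$.
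\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:exist}.

For (ii), suppose that $f$ is a computable bound. Given $(O,A)$ as in Theorem~\ref{thm:lower}(i), list the finitely many programs $\K'$, up to renaming, whose size is at most the bound that $f$ gives for $\K_A$. Compute the largest $n(\K')$. By Lemma~\ref{lem:probe}, this number bounds $b(O,A)$ whenever the latter is finite, contrary to Theorem~\ref{thm:lower}(i).

For (iii), Theorem~\ref{thm:upper} lets us compute the breaking points and bounds the finite ones exponentially. Now apply Proposition~\ref{prop:exist}.

For (iv), take $\K_A$ for the dl-atom of Theorem~\ref{thm:lower}(iii). By Lemmas~\ref{lem:stable} and~\ref{lem:probe}, a rewriting of size $s$ satisfies $2^k-1\le\mathrm{poly}(s)$.
\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Worst-case behaviour over all domains. Rewritings are of programs with ground dl-atoms, over $\SHOI$ in the first row and over $\SHOIN$ in the second.}\label{tab}
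\medskip
\begin{tabular}{l|c|c|c}
Logics & Uniform monotonicity & Finite breaking points & Size of rewritings\\\hline
$\ALC$ to $\SHOI$ & $\NEXP$-complete & exponential & exponential$^{*}$\\
$\ALCF$ to $\SHOIN$ & undecidable & no computable bound & no computable bound
\end{tabular}

\smallskip
{\footnotesize $^{*}$If $\ominus$ is applied to roles, our upper bound is doubly exponential.}
\end{table}

\section{Related Work}\label{sec:related}

\subsection{Monotonicity of dl-atoms}

\citet{W11,W13} determine the complexity of monotonicity for a given program, and eliminate nonmonotonic dl-atoms from ground programs. To our knowledge, the dependence of these results on the set of constants has not been studied. Proposition~\ref{prop:exist} uses their translation $\pi$ for large domains. The dl-atom $A^-$ is a variant of the elimination of input predicates in their correctness proof for the default logic embedding. Theorem~\ref{thm:rewrite}(ii) shows that $\pi$ has no effective data-independent counterpart for either of the logics $\SHIF$ and $\SHOIN$ that they consider.

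\citet{EFS12} study dl-atoms whose truth value is the same for all ontologies and interpretations, whereas we fix the ontology and vary the domain. The well-supported semantics of \citet{S11} and its refinement by \citet{KY26} involve no monotonicity test, so Theorem~\ref{thm:rewrite} does not concern them.

\subsection{Query emptiness and containment}

\citet{BBLW16} show that emptiness of atomic queries is $\NEXP$-complete for $\ALC$ and undecidable for $\ALCF$. Lemma~\ref{lem:switch} connects their problem to ours. The reductions in Appendix~\ref{app} follow their approach, including the test for closed grid cells by an unconstrained concept, which is also used by \citet{LW17}. We give the reductions in full to cover our setting without unique names.

Containment of ontology-mediated queries over expressive logics is decided through constraint satisfaction problems and their logical generalizations \citep{FV98,BCLW14,BL16}. The colourings by types in Section~\ref{sec:decide} come from this line of work. There the data consist of positive assertions. Theorem~\ref{thm:upper} has to handle, in addition, negative assertions on transitive roles, assertions triggered by absent facts, and their interaction with nominals. The grid takes the place of the structures of high girth used by \citet{FV98}. The choice of a good grid point is an elementary instance of a product Ramsey argument \citep{GRS90}.

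\subsection{Symmetry and succinctness}

Deriving a non-recursive size gap from an undecidable problem goes back to \citet{MF71}. Limits on counting that arise from symmetry are familiar from generic computation \citep{AV91}. \citet{LS21} decide whether a predicate has bounded extension in description logics with counting. Lemma~\ref{lem:sym} answers a related question, in which the elements must also be pairwise related, or pairwise unrelated, by given roles.

\section{Conclusion}\label{sec:concl}

Each dl-atom is monotonic up to its breaking point and nonmonotonic from there on. Over $\SHOI$, whether this point is finite can be decided in $\NEXP$, and nonmonotonic ground dl-atoms can be eliminated before the data are known. With functional roles, neither task can be carried out by an algorithm, although monotonicity is decidable for each single database and a data-independent rewriting always exists.

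Several cases remain open. Theorem~\ref{thm:upper} does not cover equality as an input, or negated roles under $\ominus$. When $\ominus$ is applied to roles, our bounds on rewritings over $\SHOI$ are one exponential apart. We have constructed rewritings only for programs whose dl-atoms are ground. Finally, the lower bounds in Theorem~\ref{thm:rewrite} use that the correspondence of answer sets is one-to-one and that no order on the constants is supplied. They make no claim about translations that relax either condition.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

In each part we specify $O$, $\lambda_0$ and $D$ for Lemma~\ref{lem:switch}. Call an input $J$ a \emph{witness} if $O(J;\lambda_0)$ is satisfiable and entails $D(o)$. The breaking point is the least number of fresh constants in the domain of a witness.

\paragraph{(i)}
The following tiling problem is undecidable \citep[see][]{BBLW16,LW17}. We are given a finite set of tiles, compatibility relations $H_1$ and $H_2$ for the two directions, and tiles $d_0$ and $d_f$. The question is whether some rectangle $\{0,\dots,m_1\}\times\{0,\dots,m_2\}$ has a compatible tiling with $d_0$ at $(0,0)$ and $d_f$ at $(m_1,m_2)$.

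A \emph{marked tile} is a triple $e=(d,f_1,f_2)$ with $f_i\in\{0,1\}$, where $d=d_f$ if $f_1=f_2=1$. The flag $f_i=1$ indicates that coordinate $i$ is maximal. A marked tile $(d',f'_1,f'_2)$ is an \emph{$i$-successor} of $e$ if $(d,d')\in H_i$ and $f'_{3-i}=f_{3-i}$.

The ontology makes the roles $R_1$ and $R_2$ functional, and makes the concept names $X_e$ pairwise disjoint. For each marked tile $e$ it contains
\begin{equation}\label{eq:Y}
X_e\sqcap Z_e\sqcap Y_{e,1}\sqcap Y_{e,2}\sqsubseteq Y .
\end{equation}
If $f_i=0$, then $Y_{e,i}$ is $\exists R_i.(Y\sqcap\bigsqcup_{e'}X_{e'})$, where $e'$ ranges over the $i$-successors of $e$. Otherwise $Y_{e,i}$ is $\top$. If $f_1=f_2=0$, then
\[Z_e=(\exists R_1.\exists R_2.Z\sqcap\exists R_2.\exists R_1.Z)\sqcup(\exists R_1.\exists R_2.\neg Z\sqcap\exists R_2.\exists R_1.\neg Z),\]
and otherwise $Z_e$ is $\top$. The list $\lambda_0$ consists of $R_i\oplus r_i$ for $i=1,2$ and $X_e\oplus p_e$ for all $e$. Finally, $D=Y\sqcap\bigsqcup_eX_e$, where $e$ ranges over the marked tiles with tile $d_0$.

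Given a tiling, let $J$ describe the marked rectangle, with $o$ at $(0,0)$. The rectangle itself, with $Y$ true everywhere, is a model of $O(J;\lambda_0)$. In any model, functionality makes $Z_e$ true at the constant marked $e$. By induction from the corner $(m_1,m_2)$, all constants are then in $Y$. So $J$ is a witness.

Conversely, let $J$ be a witness and $M$ a model of $O(J;\lambda_0)$. Reinterpret $Z$ by an arbitrary set, and $Y$ by the least set closed under~(\ref{eq:Y}), constructed in stages. The result is again a model. So $o$ is in $Y$ and has a marked tile with tile $d_0$.

Say that an element with marked tile $(d,f_1,f_2)$ \emph{needs} an $R_i$-successor if $f_i=0$. Every element of $Y$ has a unique marked tile $e$ and satisfies $Z_e$. Its needed successors exist, are unique, carry corresponding successors of $e$, and enter $Y$ at earlier stages. Thus the elements reachable from $o$ through needed successors lie in $Y$ for every choice of $Z$.

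Suppose that such an element needs both successors. Then the paths $R_1R_2$ and $R_2R_1$ from it end at the same element. Otherwise, interpreting $Z$ as one of the two ends would falsify $Z_e$.

Since stages decrease, following $R_i$ from $o$ reaches an element with $f_i=1$ for the first time after some number $m_i$ of steps. The flag $f_{3-i}$ does not change on the way. This gives the two sides of a rectangle that meet at $o$. Closing one cell at a time, we obtain elements at all positions of $\{0,\dots,m_1\}\times\{0,\dots,m_2\}$, with $f_i=1$ exactly where coordinate $i$ equals $m_i$. Their tiles form a tiling as required.

So uniform monotonicity is undecidable. Monotonicity over a given domain is decidable, and hence a computable bound on finite breaking points would make uniform monotonicity decidable too.

\paragraph{(ii)}
There is a set of tiles with relations $H_1,H_2$ for which the following problem is $\NEXP$-hard \citep[Theorem~6.1.2]{BGG97}. Given tiles $w_0,\dots,w_{k-2}$, can the torus $(\mathbb Z/2^k)^2$ be tiled compatibly with $w_j$ at $(j,0)$ for each $j$?

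Use $2k$ concept names to assign a position on the torus to every element. The standard axioms for binary counters, of size $O(k^2)$, say that each $R_i$-successor has the next position in direction $i$. Further axioms say that $o$ has position $(0,0)$ and that every element lies in exactly one of the concepts $X_d$, for $d$ a tile. Writing $\mathit{Pos}_j$ for the concept that describes position $(j,0)$, add
\[X_d\sqcap\exists R_i.X_{d'}\sqsubseteq Y\ \ \text{for }(d,d')\notin H_i,\qquad \mathit{Pos}_j\sqcap\neg X_{w_j}\sqsubseteq Y,\qquad \exists R_i.Y\sqsubseteq Y .\]
Let $\lambda_0=(R_1\oplus r_1,R_2\oplus r_2)$ and $D=Y$.

If a tiling exists, any model can be changed by assigning tiles according to positions and making $Y$ empty. So there is no witness. If no tiling exists, let $J$ describe the torus, with $o$ at $(0,0)$. Then $O(J;\lambda_0)$ is satisfiable. In each of its models, the tiles of the constants violate some condition, and $Y$ propagates from there back to $o$. So $J$ is a witness. Hence the dl-atom is uniformly monotonic iff a tiling exists.

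\paragraph{(iii)}
Use $k$ concept names for a counter that has value $0$ at $o$ and increases by one modulo $2^k$ along $R$. Let $Y$ contain the elements of value $2^k-1$, and add $\exists R.Y\sqsubseteq Y$. Let $\lambda_0=(R\oplus r)$ and $D=Y$. An $r$-path from $o$ through $2^k-1$ fresh constants is a witness.

Conversely, let $J$ be a witness over $\C$. Take the counter values of the constants from some model. Interpret $R$ on $\C$ by the $r$-atoms of $J$, and let $Y$ consist of the constants from which the value $2^k-1$ is reachable. This is a model of $O(J;\lambda_0)$, so $o$ is in $Y$. A path from $o$ to that value passes through all $2^k$ values, and therefore $|\C|\ge2^k$. \qed

\end{document}
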